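# A Landauer Inequality for Lyapunov Spectra: Which Prescribed Timescales Let a Smooth Recurrent Network Overwrite Its Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model must often keep a symbol for an unknown time and then replace it. Gated models do this by changing their decay rates. ADPTNet seeks similar adaptability from non-linear dynamics whose Lyapunov spectrum is fixed in advance. This work determines which spectra permit rewriting, up to logarithmic losses in precision.

The setting is any continuously differentiable recurrent network whose $t$-step Jacobians have singular values within a factor $e^B$ of $e^{-a_it}$, with $a_i\ge0$, along every sequence of states. States are bounded by $e^B$ and read with margin $e^{-B}$. Suppose such a network keeps one rewritable bit over $T$ steps. Then its rates, clipped to $[B/T,B]$, must start at $O(B/T)$ and sum to $\Omega(1)$, and each later rate is at most $O(B)$ times the sum of the slower ones. No linear or layered structure is assumed. The cause is a Landauer-type inequality with a sharp constant: across a wide spectral gap, the slow modes alone must contract volume by as much as the information overwritten.

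Conversely, given a finite automaton, every spectrum satisfying these inequalities with suitable constants is realised by a network that tracks it. The network uses positional information, $O(\log T)$ rounds of convolution, and precision $O((B+\log T)\log T)$. For super-polylogarithmic and sub-polynomial $B$, the least width of a rewritable memory is $(1+o(1))\log T/\log B$, and every network of that width has asymptotically log-uniform timescales.

**Keywords:** Recurrent Neural Networks · Lyapunov Spectrum · Selectivity · State Tracking · Landauer's Principle · Long Range Dependencies

## 1 Introduction

Recurrent sequence models manage their memory in two main ways. Time-invariant State Space Models (SSMs) fix a set of decay rates in advance [2]. Selective models let the input choose the rates [3], so that one neuron can hold a value indefinitely and then discard it in a single step. The first design gives control over long-term behaviour, and the second gives adaptability.

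Recordings suggest that the auditory cortex integrates sound over windows that change little with context [4, 5]. Motivated by this, Stan and Rhodes [1] proposed ADPTNet, a non-linear recurrence intended to have a prescribed Lyapunov spectrum. Their aim is to combine non-linear recurrence, adaptability, long-range memory, and parallel evaluation. They suggest that such a network forgets selectively by moving unwanted information into quickly decaying neurons.

This raises a question that does not depend on the architecture: *if the spectrum can be prescribed, which spectrum should be chosen?* One might expect two groups of modes to suffice. Slow modes would store, fast modes would erase, and the non-linearity would route information between them. Under the hypotheses below, this is impossible over long horizons. A symbol that outlives the fast modes must be erased by the slow ones, whatever the feedback between the groups.

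**Contributions** The lower bounds concern continuously differentiable networks with bounded states and a readout margin. Their long-term Jacobians must be bounded and controlled along every sequence of states. This is what input invariance means when an additive input reaches every neuron.

1. **A Landauer inequality (Theorem 1).** If a wide gap separates $k$ slow modes from the rest, the $k$ leading Lyapunov exponents alone must pay for all overwritten information, up to a finite-horizon term. The constant is sharp, and the result applies at any accuracy above chance.

2. **A law for the whole spectrum (Theorem 2).** With prescribed rates $a_1\le\dots\le a_n$ and precision $B$, rewriting $m\le B$ nats over $T$ steps requires
$$\frac mT+\sum_{i\le k}\Big(a_i+\frac BT\Big)\ \ge\ 10^{-4}\,\frac mB\,\min(a_{k+1},B)\qquad(0\le k\le n),$$
where $a_{n+1}=\infty$. The theorem also covers rates that vary within bands.

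3. **A converse for every spectrum (Theorem 3).** The same inequalities, with a constant depending on the automaton, suffice to track any finite automaton in $O(\log T)$ rounds of convolution. The construction uses positional information and precision $O((B+\log T)\log T)$.

4. **Consequences for design (Section 5).** These include an exchange law between width and adaptivity, and the necessity of log-uniform timescales at optimal width in the precision range stated in the abstract.

## 2 Background

### 2.1 Long-Term Jacobians and Timescales

A *network* of width $n$ and horizon $T$ is a recurrence
$$x_t=f_t(x_{t-1},u_t),\qquad 1\le t\le T,$$
with fixed $x_0$, where each $f_t(\cdot,u):\mathbb R^n\to\mathbb R^n$ is continuously differentiable. The dependence on $t$ allows positional embeddings. For a deep network, $x_t$ collects the states of all layers.

A *long-term Jacobian* of length $t$, over the interval $(s,s+t]$, is a product
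$$G=J_{s+t}\cdots J_{s+1},\qquad J_j=D_xf_j(y_j,u_j),$$
with **arbitrary** states $y_j$ and inputs $u_j$. Consider a recurrence $x_t=g(x_{t-1})+W_{in}u_t$, the form used in [1]. If $W_{in}$ is invertible and inputs are unrestricted, every sequence of states is a trajectory, so these are exactly the Jacobians along trajectories. The same holds for recurrences that are affine in the state.

Singular values are ordered $\sigma_1\ge\dots\ge\sigma_n$, with $\sigma_0=\infty$ and $\sigma_{n+1}=0$. Vector norms are Euclidean.

**Definition 1.** Let $B\ge1$, $K=e^B$, and $0\le b_i\le a_i<\infty$. A network has *rate bands* $[b_i,a_i]$ at *precision* $B$ if every long-term Jacobian of every length $t$ satisfies
$$K^{-1}e^{-a_it}\le\sigma_i(G)\le Ke^{-b_it}\qquad(1\le i\le n).$$
Its rates are *prescribed* if $b_i=a_i$. They are then listed in increasing order.

Prescribed rates mean that the finite-time Lyapunov exponents equal $-a_i$ to within $B/t$.

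### 2.2 Rewritable Memory

The input alphabet consists of $M\ge2$ symbols and a blank. The task is to report the latest symbol, as in the flip-flop benchmark [7]. The lower bounds need only periodic instances.

**Definition 2.** For an integer $2\le p\le T/3$, let $N=\lfloor T/p\rfloor-2$. The *test of period $p$* presents $p$ blanks followed by $N$ periods. Period $j$ consists of a symbol $c_j$ and $p-1$ blanks. The symbols are independent and uniform.

The network *passes* with constant $K$ and error $\delta<1-1/M$ if:

- all its states on these inputs have norm at most $K$;
- for each $j$, there are $M$ decoding sets, at mutual distance at least $1/K$, such that the state at the end of period $j$ lies in the set of $c_j$ with probability at least $1-\delta$.

It has *rewritable memory* at precision $B$ if it passes every test with $K=e^B$.

With $h$ the binary entropy, define the information per symbol, in nats, by
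$$m=\ln M-h(\delta)-\delta\ln(M-1)>0.$$

### 2.3 Standard Tools

Three classical facts are used.

- **Hadamard's theorem [21].** A continuously differentiable map $\Phi:\mathbb R^d\to\mathbb R^d$ with invertible derivative and $\sup\|D\Phi^{-1}\|<\infty$ is a diffeomorphism.
- **Singular value inequalities.** $|\sigma_i(X+E)-\sigma_i(X)|\le\|E\|$ and $\sigma_i(YXZ)\le\|Y\|\sigma_i(X)\|Z\|$.
- **Fano's inequality [22].** If an $M$-valued variable can be guessed from $Y$ with error at most $\delta$, its entropy given $Y$ is at most $\ln M-m$.

## 3 Related Work

### 3.1 Gating and State Tracking

Bengio, Simard and Frasconi [11] related robust storage to vanishing gradients. Jing et al. [10] added gates to orthogonal networks to help them forget. Sarrof, Veitsman and Hahn [8] showed that selective SSMs solve the flip-flop task at every length. Alsmann, Noori and Lange [9] conjectured that time-invariant SSMs cannot express the related *since* operator. Their model uses saturating fixed-precision arithmetic, which is not smooth and is not treated here.

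Tracking automata in logarithmic depth goes back to Ladner and Fischer [12]. Heo et al. [14] give a version for deep SSMs. Theorem 3 uses this block decomposition, maintained online in the manner of Bentley and Saxe [13]. Its new content is that the blocks can be stored in any admissible spectrum while controlling all singular values.

### 3.2 Hierarchies of Timescales

Geometrically spaced timescales appear in models of synaptic memory [15], consolidation from fast to slow stores [16], and scale-free prediction [17]. They are also a standard SSM initialisation [2]. These works analyse particular mechanisms. The necessity results here hold for every network satisfying Definitions 1 and 2.

### 3.3 Erasure and Spectral Gaps

The link between erasure and contraction of phase volume is due to Landauer [18]. Nayak [19] used accumulating entropy to show that quantum automata cannot cheaply remember their last letter. Packing bounds on recurrent state dimension appear in [23].

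Applied to the full state, a volume argument constrains only the sum of all exponents, and one fast neuron can satisfy it. The main step below confines the argument to the slow modes of a non-linear system. Its linear part is a finite-time form of the relation between singular value gaps and dominated splittings [20].

## 4 Methods

### 4.1 Spectral Gaps

In Sections 4.1–4.4, fix $K\ge2$, an index $0\le k\le n$, and a period $2\le p\le T/3$. Put $\tau=p-1$ and $\varepsilon=K^{-25}$.

**Definition 3.** A network has a *$(k,p)$-gap* with constant $K$ if all its long-term Jacobians have norm at most $K$, and those with length in $[\tau,4p]$ satisfy
$$\sigma_k(G)\ge K^{-1},\qquad \sigma_{k+1}(G)\le\varepsilon.$$

The lemmas below assume such a gap. Write $G^\flat$ for the rank-$k$ truncation of a singular value decomposition of $G$.

For each $\tau\le s\le T$, fix one reference Jacobian $A_s$ over $(s-\tau,s]$. Let $U_s$ contain the $k$ leading left singular vectors of $A_s$. For $s\le T-\tau$, let $V_s$ contain the $k$ leading right singular vectors of $A_{s+\tau}$. Both are $n\times k$ matrices with orthonormal columns, and **neither depends on the state or input**. When $k=0$ they are empty, and statements about their columns are vacuous.

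**Lemma 1.** *Let $s\ge\tau$, $s'\le T-\tau$, and $\tau\le s'-s\le2p$. Every long-term Jacobian $G$ over $(s,s']$ satisfies*
$$\sigma_k(V_{s'}^\top GU_s)\ge K^{-4}.$$

*Proof.* Put $A=A_s$ and $A'=A_{s'+\tau}$. The product $A'GA$ is a long-term Jacobian with length in $[\tau,4p]$. Replacing $A$ and $A'$ by their truncations changes it by at most $2K^2\varepsilon$. Hence
$$K^2\sigma_k(V_{s'}^\top GU_s)\ge\sigma_k(A'^\flat GA^\flat)\ge K^{-1}-2K^2\varepsilon\ge K^{-2}.\qquad\square$$

### 4.2 From Jacobians to Finite Differences

Jacobians describe infinitesimal perturbations, whereas different symbols produce well-separated states. The next lemma connects the two. It rules out erasure by folding the slow directions.

**Lemma 2.** *Let $\tau\le s<r\le s'\le T-\tau$, with $r-s\in\{\tau,p\}$ and $s'-r\in\{0,p\}$. For any fixed inputs, let $F$ be the state map over $(s,r]$ and $H$ the state map over $(r,s']$. Then, for all $x,y$,*
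$$|F(x)-F(y)|\le K^5\big|V_{s'}^\top\big(HF(x)-HF(y)\big)\big|+K^{-11}|x-y|.\tag{1}$$
*At every point, and for every vector $v$,*
$$|DF\,v|\le K^5|V_{s'}^\top D(HF)\,v|+K^{-11}|v|.\tag{2}$$

*Proof.* Write $U=U_s$ and $V=V_{s'}$, and complete $U$ to an orthogonal matrix $(U,U_\perp)$. Define
$$\Phi(x)=\big(V^\top HF(x),\ U_\perp^\top x\big).$$
At a given point, put $P=DF$ and $Y=V^\top DH$. Both have norm at most $K$, and Lemma 1 gives $\sigma_k(YPU)\ge K^{-4}$.

The equation $D\Phi\,v=(\xi,\zeta)$ therefore has the solution $v=v'+v''$, where
$$v'=U(YPU)^{-1}\xi,\qquad v''=U_\perp\zeta-U(YPU)^{-1}YPU_\perp\zeta.$$
These satisfy
$$|v'|\le K^4|\xi|,\qquad |v''|\le K^6|\zeta|,\qquad YPv''=0.$$
In particular, $\Phi$ is a diffeomorphism by Hadamard's theorem.

Next, $\sigma_k(YP^\flat U)\ge K^{-4}-K\varepsilon\ge K^{-5}$. Thus $P^\flat U$ has the same range as $P^\flat$, and $P^\flat v''=P^\flat U\gamma$ for some $\gamma$. Since
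$$YP^\flat U\gamma=-Y(P-P^\flat)v'',$$
it follows that $|\gamma|\le K^6\varepsilon|v''|$. Consequently,
$$|Pv''|\le K|\gamma|+\varepsilon|v''|\le K^8\varepsilon|v''|\le K^{-11}|\zeta|.$$
Adding the contribution of $v'$ gives
$$|Pv|\le K^5|\xi|+K^{-11}|\zeta|.\tag{3}$$
This proves (2), because $|\zeta|\le|v|$.

For (1), take the preimage under $\Phi$ of the segment from $\Phi(x)$ to $\Phi(y)$. Its velocity satisfies $D\Phi\,v=\Phi(y)-\Phi(x)$ at every point. Integrating (3) along this path gives (1). $\square$

These local estimates extend to any number of periods.

**Lemma 3.** *Suppose $d_0,\dots,d_{\ell+1}\ge0$ satisfy*
$$d_j\le K^5d_{j+1}+K^{-11}d_{j-1}\qquad(1\le j\le\ell).$$

*(a) If $d_{\ell+1}=0$, then $d_j\le K^{-10}d_{j-1}$ for $1\le j\le\ell$.*

*(b) If $d_1\ge K^{-6}d_0$, then $d_{j+1}\ge K^{-6}d_j$ for $1\le j\le\ell$.*

*Proof.* For (a), argue backwards. If $d_{j+1}\le K^{-10}d_j$, then $(1-K^{-5})d_j\le K^{-11}d_{j-1}$. For (b), argue forwards. If $d_{j-1}\le K^6d_j$, then $(1-K^{-5})d_j\le K^5d_{j+1}$. Both inductions close because $1-K^{-5}\ge K^{-1}$. $\square$

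### 4.3 Slow Volume

The $N$ periods of the test occupy $(p,(N+1)p]$. From now on, write $U=U_p$ and $V=V_{(N+1)p}$. The loss in the next lemma does not grow with $N$, which is why Theorem 1 has a sharp constant.

**Lemma 4.** *Let $G$ be the derivative, at any point and for any inputs, of the state map over these $N$ periods. Then $W=V^\top GU$ satisfies*
$$\sigma_k(W)\ge K^{-6N-6},\qquad |\det W|\ge K^{-13k}\,\sigma_1(G)\cdots\sigma_k(G).$$

*Proof.* Write $G=P_N\cdots P_1$, with one factor per period. For a vector $v$, put
$$d_j=|P_j\cdots P_1v|\quad(0\le j\le N),\qquad d_{N+1}=|V^\top Gv|.$$
By (2), this sequence satisfies the hypothesis of Lemma 3.

If $v=Uz$, Lemma 1 gives $d_1\ge K^{-4}d_0$. Lemma 3(b) then gives
$$|GUz|\ge K^{-6N}|z|,\qquad |Wz|\ge K^{-6}|GUz|.\tag{4}$$
This proves the first claim.

Since $W$ is invertible, each $v$ splits uniquely as $v=Uz+v''$ with $V^\top Gv''=0$. Lemma 3(a) gives
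$$|P_1v''|\le K^{-10}|v''|,\qquad |Gv''|\le K^{-10N}|v''|.$$
Therefore
$$K^{-4}|z|\le|P_1Uz|\le K|v|+K^{-10}(|v|+|z|).$$
It follows that $|z|\le1.1K^5|v|$, so both $|z|$ and $|v''|$ are at most $K^6|v|$.

Thus $G=GU\Pi+E$, with $\|\Pi\|\le K^6$ and $\|E\|\le K^{6-10N}\le K^6\sigma_k(GU)$. For $i\le k$, this and (4) yield
$$\sigma_i(G)\le2K^6\sigma_i(GU)\le K^{13}\sigma_i(W).$$
Multiplying over $i$ proves the second claim. $\square$

### 4.4 The Landauer Inequality

Run the test of period $p$. At time $p$, perturb the state by $Uz$, where $z$ is independent of the symbols and uniform in the ball of radius $K^{-5}$ in $\mathbb R^k$. Let $G$ be the Jacobian of the following $N$ periods along this perturbed run. Its finite-time Lyapunov exponents are
$$\alpha_i=\frac{\ln\sigma_i(G)}{Np}.$$

**Theorem 1.** *Suppose a network has a $(k,p)$-gap and passes the test of period $p$ with error $\delta$, both with constant $K$. Then*
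$$-p\ \mathbb E[\alpha_1+\dots+\alpha_k]\ \ge\ m-\frac{20k\ln K}{N}.\tag{5}$$

The left-hand side is the logarithmic contraction of slow volume per symbol. The other $n-k$ modes contribute nothing, however numerous or dissipative they are.

*Proof.* Let $Z=V^\top x$, where $x$ is the perturbed state at the end of period $N$. Let $c=(c_1,\dots,c_N)$. The proof bounds the mutual information $I(c;Z)$ from both sides.

Every state map is $K$-Lipschitz. The perturbed run therefore stays within $K^{-4}$ of the unperturbed run, and $|Z|\le K^2$.

*Upper bound.* For fixed $c$, the map $z\mapsto Z$ has derivative $W$. By Lemma 4 and Hadamard's theorem, it is a diffeomorphism. Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$.

By change of variables, the differential entropy of $Z$ given $c$ equals $\ln(\omega_kK^{-5k})+\mathbb E\ln|\det W|$. The differential entropy of $Z$ is at most $\ln(\omega_kK^{2k})$. Subtracting and applying Lemma 4 gives
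$$I(c;Z)\le20k\ln K-Np\,\mathbb E[\alpha_1+\dots+\alpha_k].\tag{6}$$

*Lower bound.* Fix $j$, and consider two perturbed runs with the same $Z$ and the same $c_{j+1},\dots,c_N$. After the symbol of period $j$ is read, they receive identical inputs.

Let $d_0$ be their distance at that moment. Let $d_1,\dots,d_\ell$ be their distances at the ends of periods $j,\dots,N$, and put $d_{\ell+1}=0$. Since the runs have the same $Z$, inequality (1) shows that this sequence satisfies the hypothesis of Lemma 3. Part (a) gives
$$d_1\le K^{-10}d_0\le4K^{-9}.$$
The corresponding unperturbed states at the end of period $j$ are thus at distance at most
$$4K^{-9}+2K^{-4}<K^{-1}.$$

Hence the unperturbed states compatible with a given value of $(Z,c_{j+1},\dots,c_N)$ meet at most one decoding set. Guess the symbol of that set, if there is one. The guess is right whenever the network is right, so Fano's inequality gives
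$$H(c_j\mid Z,c_{j+1},\dots,c_N)\le\ln M-m.$$
By the chain rule, $I(c;Z)\ge Nm$. Together with (6), this proves (5). $\square$

**Sharpness** Take $n=k=1$ and $x_t=\lambda x_{t-1}+u_t$, with $x_0=0$, symbols $0,\dots,M-1$, and blanks contributing zero. For any $0<\lambda^p<1/M$, the earlier symbols contribute less than one unit of the latest. The network therefore passes the test of period $p$ without error, with $K$ independent of $N$. Its contraction $-p\alpha_1=-\ln\lambda^p$ can be arbitrarily close to $m=\ln M$.

### 4.5 The Spectral Law

**Theorem 2.** *Suppose a network has rate bands $[b_i,a_i]$ and rewritable memory, both at precision $B\ge m$. Put $b_{n+1}=\infty$. Then, for every $0\le k\le n$,*
$$s_k:=\frac mT+\sum_{i\le k}\Big(a_i+\frac BT\Big)\ \ge\ 10^{-4}\,\frac mB\,\min(b_{k+1},B).\tag{7}$$

*Proof.* Let $b=\min(b_{k+1},B)$. The case $b=0$ is trivial. Otherwise, put $\tau=\lceil51B/b\rceil$ and $p=\tau+1$, so that $p\le53B/b$.

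If $T<4p$, then $m/T\ge mb/(212B)$, which gives (7). If $k\ge1$ and $4pa_k>B$, then $a_k\ge b/212$, which gives (7) because $m\le B$.

In the remaining case, long-term Jacobians with length in $[\tau,4p]$ satisfy
$$\sigma_k\ge e^{-2B},\qquad \sigma_{k+1}\le e^{-50B}.$$
The network therefore has a $(k,p)$-gap with constant $e^{2B}$. Definition 1 also gives
$$-Np(\alpha_1+\dots+\alpha_k)\le kB+Np\sum_{i\le k}a_i.$$
Since $Np\ge T/4$, Theorem 1 yields
$$\frac{mb}{53B}\le\frac mp\le\sum_{i\le k}a_i+\frac{41kB}{Np}\le164\,s_k.$$
Finally, $53\cdot164<10^4$. $\square$

### 4.6 Realising Every Admissible Spectrum

Consider a finite automaton. Its *transition monoid* $\mathcal M$ is the set of state transformations induced by input words. Assume $|\mathcal M|\ge2$, and put $\mu=\ln(4|\mathcal M|)$.

A network *tracks* the automaton at precision $B'$ if two conditions hold on all inputs of length at most $T$. Its states have norm at most $e^{B'}$. At each time, inputs that lead to different automaton states give network states at distance at least $e^{-B'}$.

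**Theorem 3.** *Let $B\ge\mu$ and $0\le a_1\le\dots\le a_n<a_{n+1}=\infty$. Suppose that*
$$S_k:=\frac\mu T+\sum_{i\le k}\Big(a_i+\frac BT\Big)\ \ge\ 8\,\frac\mu B\,\min(a_{k+1},B)\qquad(0\le k\le n).\tag{8}$$
*Then a smooth network of width $n$ has prescribed rates $a_1,\dots,a_n$ and tracks the automaton, both at precision $16L(B+\ln T)$, where $L\le\min(n,\log_2 8T)$. It can be evaluated by $L$ rounds of position-wise maps and scalar convolutions.*

*Proof.* Fast neurons will store the transitions of short input blocks. Slower neurons will store those of longer blocks, and will be written less often. Put $\bar a_i=a_i+B/T$.

*Step 1: grouping the neurons.* Set $k_0=0$. While $S_{k_{l-1}}<4\mu$, let $k_l$ be the least index with $S_{k_l}\ge2S_{k_{l-1}}$. It exists because (8) gives $S_n\ge8\mu$. Let $L$ be the last value of $l$. Group $l$ consists of the neurons $k_{l-1}<i\le k_l$. Any remaining neurons stay at zero and decay at their own rates.

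Let $q_l$ be the least number in $\{1,2,4,\dots\}$ with $q_l\ge4\mu/S_{k_l}$. Then
$$4T\le q_0<8T,\qquad q_l\le q_{l-1}/2,\qquad q_L=1.$$
This gives the bound on $L$. The rates in group $l$ satisfy
$$\sum_i\bar a_i\ge S_{k_l}/2\ge2\mu/q_l.\tag{9}$$

For $i$ in group $l$, one has $S_{i-1}<2S_{k_{l-1}}<8\mu$. Hence (8) gives $a_i\le BS_{k_{l-1}}/(4\mu)<B$. Also $B/T\le BS_{k_{l-1}}/\mu$ and $q_{l-1}<8\mu/S_{k_{l-1}}$. Therefore
$$\bar a_i\,q_{l-1}\le10B.\tag{10}$$

*Step 2: scheduling the writes.* For $i$ in group $l$, let $\Delta_i$ be the least power of two that is at least $\max(q_l,\mu/\bar a_i)$. By (9), $\sum_i q_l/\Delta_i\ge1$.

Take the neurons in order of increasing $\Delta_i$. Give each an unused residue class modulo $\Delta_i$ among the multiples of $q_l$, until all multiples are assigned. This is possible because the moduli divide one another, and the density bound ensures that the neurons do not run out.

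Encode $\mathcal M$ by the digits $0,\dots,|\mathcal M|-1$, and start from $x_0=0$. Every neuron is multiplied by $e^{-a_i}$ at each step. At each positive multiple $t$ of $q_l$, the assigned neuron in group $l$ also receives $e^{Bt/T}$ times the digit of the input block $(t-q_l,t]$. Its intended state is
$$x_t^{(i)}=e^{Bt/T}\sum_{\text{its write times }s\le t}\operatorname{digit}(s)\,e^{-\bar a_i(t-s)}.$$

Successive weights in this sum decrease by a factor of at least $e^\mu=4|\mathcal M|$. Hence $|x_t^{(i)}|\le e^{2B}$. Suppose two histories differ in a digit of this neuron whose age is less than $q_{l-1}$. Comparing their most recent differing digits and using (10), their values differ by at least
$$e^{-10B}\Big(1-\frac{|\mathcal M|-1}{4|\mathcal M|-1}\Big)\ge\gamma,\qquad\gamma:=e^{-11B}.\tag{11}$$

*Step 3: computing the writes.* Put $t_l=q_l\lfloor t/q_l\rfloor$, so that $t_0=0$ and $t_L=t$. The interval $(t_{l-1},t_l]$ is a union of $q_l$-blocks whose digits have age less than $q_{l-1}$. By (11), groups $l+1,\dots,L$ determine the transition over $(t_l,t]$, with separation $\gamma$. Taking $l=0$ shows that the intended states track the automaton.

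When $q_l$ divides $t$, one has $(t-1)_l=t-q_l$. The write to group $l$ is therefore a function of $t$, $u_t$, and the faster groups at time $t-1$.

For fixed $t$ and $u_t$, this function is defined on a finite set and takes values in $[0,e^{2B}]$. Points with different values are at least $\gamma$ apart. Make it constant on the $\gamma/4$-ball around each point, take a Lipschitz extension, and mollify at radius $\gamma/4$. The result is smooth, has the required values, and has gradient at most $2e^{13B}$. This defines the network on all of $\mathbb R^n$.

Once the faster groups are known at all times, the next group is obtained by a position-wise map and convolutions with the kernels $e^{-a_it}$. This gives $L$ rounds. There are at most $2T$ writes, so the state norm is at most $\sqrt{2T}\,e^{2B}$.

*Step 4: the singular values.* Every one-step Jacobian has the form $\Lambda+E$, where $\Lambda=\operatorname{diag}(e^{-a_i})$. An entry $E_{ij}$ can be non-zero only if $j$ belongs to a faster group than $i$. At most $L$ rows are non-zero, so the Frobenius norm of $E$ is at most $2Le^{13B}$.

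Put $\rho=4TLe^{14B}$. Let $D$ be diagonal, with entry $\rho^l$ on group $l$ and $\rho^L$ on unused neurons. Passing to $E'=DED^{-1}$ divides every non-zero entry by at least $\rho$. For a product $G$ of $t$ such Jacobians,
$$DGD^{-1}=\Lambda^t\,(I+\Lambda^{-t}E'_t\Lambda^{t-1})\cdots(I+\Lambda^{-1}E'_1).$$

On non-zero entries, $a_j\ge a_i$ and $a_i<B$. Hence
$$\big|(\Lambda^{-s}E'_s\Lambda^{s-1})_{ij}\big|\le e^B|(E'_s)_{ij}|.$$
Each factor after $\Lambda^t$ is thus within $1/(2T)$ of the identity, and their product has all singular values in $[1/2,2]$. It follows that $\sigma_i(G)$ is within a factor $2\rho^L$ of $e^{-a_it}$.

Finally, $L\le3T$ and $B\ge\ln8$ give $\ln(2\rho^L)\le16L(B+\ln T)$. This precision also covers the state bound and the separation $\gamma$. $\square$

## 5 Results

### 5.1 The Precision Required by a Spectrum

The automaton that remembers the latest symbol has $|\mathcal M|=M+1$, and tracking it passes every test. Theorems 2 and 3 therefore bound the same quantity from both sides.

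**Corollary 1.** *Let $M=2$ and $\delta=0$. Let $0\le a_1\le\dots\le a_n\le1$, with $\sum_ia_i\ge20$. Let $B^*$ be the least $B\ge1$ such that*
$$a_{k+1}\le B\Big(\frac1T+\sum_{i\le k}\Big(a_i+\frac BT\Big)\Big)\qquad(0\le k<n).$$
*Every network with these prescribed rates and rewritable memory has precision at least $B^*/(2\cdot10^4)$. Some such network has precision at most*
$$16\min(n,\log_28T)\,(20B^*+\ln T).$$

*Proof.* The lower bound is (7) with $m=\ln2$. For the upper bound, $\mu=\ln12$ satisfies $1<\mu$ and $8\mu<20$, so (8) holds with $B=20B^*$. $\square$

### 5.2 Exchanging Width for Adaptivity

Define the *adaptivity* of mode $i$ as
$$g_i=\frac{a_i+B/T}{b_i+B/T}\ge1.$$
It is the factor by which the rate may vary, ignoring differences too small to detect within the horizon.

**Corollary 2.** *Under the hypotheses of Theorem 2, with $C=10^4+2$,*
$$T\le10^4\prod_{i=1}^n\frac{C\,g_iB}{m}.\tag{12}$$

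*Proof.* If $s_k<10^{-4}m$, then (7) gives $k<n$ and $b_{k+1}\le10^4(B/m)s_k$. Also $B/T\le(B/m)s_k$. Hence
$$s_{k+1}=s_k+g_{k+1}\Big(b_{k+1}+\frac BT\Big)\le\frac{Cg_{k+1}B}{m}\,s_k.\tag{13}$$
The sequence starts at $s_0=m/T$ and must reach $10^{-4}m$ by $k=n$. $\square$

A single gate attains (12) up to a constant. It keeps $x$ on a blank and replaces it by $x/4\pm1$ on a binary symbol, giving $B=1$ and $g_1=1+T\ln4$. The opposite extreme is $g_i=1$ for every mode.

### 5.3 Log-Uniform Timescales

**Corollary 3.** *Fix $M$, take $\delta=0$, and let $T\to\infty$. Consider networks with prescribed rates and rewritable memory.*

*(a) For fixed width $n$, the least precision is $\Theta(T^{1/n})$.*

*(b) If $B=T^{o(1)}$ and $\ln B/\ln\ln T\to\infty$, the least width at precision $B$ is $(1+o(1))\ln T/\ln B$. In every family of networks of that asymptotic width, the rates, clipped to $[1/T,1]$, satisfy*
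$$a_k=T^{-1+k/n+o(1)}\quad\text{uniformly in }k.$$

*Proof.* Both lower bounds follow from (12), after increasing $B$ to $m$ if necessary.

For the upper bounds, take $r\ge1$ with $r^n\ge8T$, and set $a_k=r^k\mu/T$. Condition (8) holds with parameter $8\mu r$. Theorem 3 gives precision at most
$$16\min(n,\log_28T)(8\mu r+\ln T).$$
For (a), choose $r=(8T)^{1/n}$. For (b), choose $r=B/(256\mu\log_28T)$ and $n=\lceil\ln(8T)/\ln r\rceil$.

For the last claim, put $R=CB/m$ and $\tilde s_k=\min(s_k,10^{-4}m)$. By (13), $\tilde s_{k+1}\le R\tilde s_k$. Working from each end of the spectrum gives
$$10^{-4}mR^{k-n}\le\tilde s_k\le mR^k/T.$$
Since $R^n=T^{1+o(1)}$, both bounds equal $T^{-1+k/n+o(1)}$. The claim follows from
$$a_k+B/T\le s_k\le(n+1)(a_k+B/T),$$
because $n$ and $B$ are $T^{o(1)}$. $\square$

Table 1 compares three shapes of spectrum. Its first row follows from (7) at index $k$, its second from (7) at indices $0$ and $n$, and its third from (12).

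| Prescribed rates | Upper bound on the horizon $T$ |
|---|---|
| $k\ge1$ rates equal to $0$, all others at least $1$ | $O(kB^2)$ |
| Arithmetic, $a_i=i\Delta$ for any $\Delta$ | $O(n^2B)$ |
| Arbitrary | $O(B)^n$, attained up to constants by geometric rates for fixed $n$ |

*Table 1: Horizons for one error-free rewritable bit at precision $B$.*

### 5.4 Consequences for ADPTNet

Consider the recurrence of [1] with its normalisation smoothed at the origin:
$$x_t=Q(x_{t-1})\Lambda Q(x_{t-1})^\top x_{t-1}+W_{in}u_t,\qquad Q=e^{\beta(\kappa\nu^\top-\nu\kappa^\top)}.$$
Here $\kappa=W_Kx/\sqrt{|x|^2+\zeta}$ and $\nu=W_Vx/\sqrt{|x|^2+\zeta}$, with $\zeta>0$ and orthogonal $W_K,W_V$.

**Corollary 4.** *Let $\beta>0$, and let $\Lambda$ be diagonal with $1\ge\lambda_1\ge\dots\ge\lambda_n\ge1/2$. Suppose this layer has rewritable memory at precision $B\ge m$. Then the rates $a_i=b_i=-\ln\lambda_i$ satisfy (7) with $T$ replaced by any positive integer $T'\le\min(T,1/(72n\beta))$.*

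*Proof.* The skew matrix $\kappa\nu^\top-\nu\kappa^\top$ has norm at most $1$ and derivative at most $2/|x|$. Hence $Q\Lambda Q^\top$ is within $2\beta$ of $\Lambda$ and has derivative at most $4\beta/|x|$. Every one-step Jacobian is therefore within $\eta=6\beta$ of $\Lambda$.

Suppose $\lambda_j-\lambda_{j+1}\ge3\eta$, and split vectors as $(y,z)$ after coordinate $j$. The cone $|z|\le|y|$ is invariant. Inside it, $|y|$ is multiplied by at least $\lambda_j-3\eta/2$ per step. A vector whose final $y$-part is zero is never a non-zero member of the cone, so its $z$-part is multiplied by at most $\lambda_{j+1}+3\eta/2$ per step. Thus
$$\sigma_j(G)\ge(\lambda_j-3\eta/2)^t,\qquad \sigma_{j+1}(G)\le(\lambda_{j+1}+3\eta/2)^t.$$
The first bound also holds for $j=n$, and the second for $j=0$.

Using the nearest such index on each side of $i$ gives
$$(\lambda_i-3n\eta)^t\le\sigma_i(G)\le(\lambda_i+3n\eta)^t.$$
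For $t\le T'$, both bounds are within a factor of two of $\lambda_i^t$. Theorem 2 applies with horizon $T'$. $\square$

Small rotations therefore cannot fill wide gaps among timescales much shorter than $1/(n\beta)$. Those timescales must already be present in $\Lambda$.

### 5.5 Role of the Hypotheses

**Task trajectories are not enough.** Take one neuron that starts at $1$ and visits only $\pm1$. Choose a smooth blank map that fixes both points, and smooth write maps that send both to the written symbol. Give all these maps slope $1/2$ at $\pm1$. The network remembers forever, although every Jacobian seen during the task equals $1/2$. Some control away from the visited states is necessary.

**Lipschitz continuity is not enough.** Let a blank keep $x$. Let a symbol $c\in\{0,1\}$ replace it by $c+\operatorname{dist}(x,\tfrac12\mathbb Z)$. Every derivative that exists is $\pm1$, yet this neuron passes every test at every horizon. Its corners fold the state space, which Lemma 2 excludes for smooth networks.

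## 6 Discussion

**Adaptability and Timescale Control** The two are compatible, provided the spectrum covers every scale. A gate sweeps one rate across the range from $1/T$ to $1$. A network with prescribed rates needs modes throughout that range. Equation (12) bounds every mixture of the two designs.

**Forget Neurons** The routing mechanism suggested in [1] may well operate in trained networks. Theorem 1 shows what it costs. While a wide gap persists, repeated overwriting must appear as contraction in the leading exponents. This also bears on methods that push leading exponents towards zero, such as Gradient Flossing [6]. If they succeeded uniformly and left the other modes fast, the first row of Table 1 would apply.

**State Tracking and Parallelism** Up to constants and the stated loss in precision, the condition needed for one rewritable bit suffices for any fixed finite automaton. The resulting networks overwrite selectively, remember for $T$ steps, have prescribed timescales, and are evaluated by logarithmically many convolutions. Their non-linearity lies entirely in the couplings from faster to slower groups.

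## 7 Future Work

**Limitations** The two bounds in Corollary 1 differ by a factor of order $\min(n,\log T)$ and an additive term of order at most $\log^2T$. The numerical constants have not been optimised. Theorem 3 is an existence result, and it bounds neither the cost of its position-wise maps nor the difficulty of learning them.

**Low-Dimensional Inputs** Lemma 1 multiplies Jacobians taken at unrelated states. When the input cannot reach every neuron, this assumes more than invariance along actual trajectories. This work does not settle whether Theorem 1 survives under control of actual trajectories from all initial states. That version would be closer to the sensory experiments in [4, 5].

**Large Symbols** Theorem 1 holds for any alphabet, but Theorem 2 assumes $m\le B$. An extension to $m\gg B$ would determine how many neurons are needed at each timescale.
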